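# Local Look-Ahead Is Constant-Factor Optimal in Budgeted Bayesian Optimization with Unknown Costs and Well-Conditioned, Short-Range Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted Bayesian optimization, evaluation costs vary over the domain, are learned only by paying them, and must fit within a hard budget. Astudillo et al. (2021) showed that expected improvement (EI) and EI per unit of cost have unbounded approximation ratios for this problem. We give policies with bounded ratios under correlated priors.

We consider noise-free evaluations on $n$ separated points in fixed dimension. The objective and log-cost are jointly Gaussian with arbitrary means, and their normalized covariance is well conditioned and decays exponentially. This includes Matérn and squared exponential priors on grids of fixed spacing.

We prove that the optimal policy can be decomposed into plans that each stay inside one small cube. Scheduling such plans earns at least $1/50$ of the optimal value within the same budget. When single evaluations are cheap relative to the budget, repeatedly running the plan with the best value-to-cost ratio earns a $1-e^{-\beta}-\varepsilon$ fraction with $\beta$ times the budget. If the optimal value is at least an inverse quasi-polynomial fraction of the prior's scale, both policies run in polynomial time for known costs and in quasi-polynomial time for unknown costs. In the same class of priors, EI, EI per unit of cost, and fixed-depth look-ahead can lose a factor $n^{1-\varepsilon}$.

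## 1 Introduction

Bayesian optimization (BO) is often applied to functions whose evaluation cost is both variable and unknown. Astudillo et al. (2021) modeled this situation as a Markov decision process (MDP) with a hard budget. They proved that EI and EI per unit of cost (EI-PUC) can be arbitrarily worse than the optimal policy, and they proposed a budgeted multi-step acquisition function, B-MS-EI. They did not give an approximation ratio for it.

Their work raises two questions. Does any tractable policy have a bounded ratio under the correlated priors used in BO? And should the value-to-cost principle, which works for knapsack problems, be abandoned?

Correlation is the obstacle to answering either. A cheap evaluation with no value of its own may reveal that an expensive neighbor is promising, or unusually cheap. Such inferences can be chained across the domain. Decay of correlations does not by itself let us cut the domain into pieces, since a policy may depend on what it observes along every cut.

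**Main Contributions.** All results concern noise-free evaluations on a finite separated domain in fixed dimension, under well-conditioned Gaussian priors with exponentially decaying correlations (Assumption 1).

- We give an exact coupling that simulates any policy on the whole domain while evaluating points in only one cube (Proposition 2). We use it to decompose the optimal policy into local plans (Theorem 2).
- We construct a policy with approximation ratio at most $50$ and no extra budget (Theorem 3). The ratio does not depend on the dimension, kernel, means, or costs.
- We show that the value-to-cost principle is sound when applied to local plans. If single evaluations are cheap relative to the budget, the resulting policy earns a $1-1/e-\varepsilon$ fraction of the optimum. It earns a $1-2\varepsilon$ fraction with $\ln(1/\varepsilon)$ times the budget (Theorem 4).
- We show that EI, EI-PUC, B-MS-EI of fixed depth, and all non-adaptive policies can lose a factor $n^{1-\varepsilon}$ in this class (Theorem 1).

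Suppose that the optimal value is at least $\exp(-(\ln n)^{O(1)})$ times the scale of the prior. For known costs, the cubes then have side $O(\ln\ln n)$ and the running time is polynomial. For unknown costs, they have polylogarithmic side and the running time is quasi-polynomial.

Section 2 reviews earlier work, Section 3 sets up the problem, Section 4 develops the policies, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Related Work

EI-PUC is due to Snoek et al. (2012). Non-myopic budgeted policies were proposed by Astudillo et al. (2021) and Lee et al. (2021). Xie et al. (2024) derive a cost-aware acquisition function from the Pandora's box problem, with an optimality guarantee for independent values under an expected budget constraint. For correlated priors and equal costs, Wüthrich et al. (2021) compare greedy policies with the global maximum, obtaining a ratio that depends on the size of the domain. They also observe that the problem is not adaptively submodular in the sense of Golovin and Krause (2011).

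Under independence, there are constant-factor policies for the stochastic knapsack problem (Dean et al., 2008) and approximation schemes for probing a maximum (Fu et al., 2018; Segev and Singla, 2021). Under arbitrary correlation, the profit version of Pandora's box is hard to approximate within a constant (Chawla et al., 2020). We know of no earlier bounded ratio for BO with heterogeneous costs under Matérn or squared exponential priors.

The closest algorithmic work concerns budgeted bandits with independent arms (Guha and Munagala, 2007; Gupta et al., 2011; Ma, 2018; Guha, 2026). Section 4.3 follows its pattern of solving a linear program over single-arm policies, activating them at random, and scheduling them by priority. Section 4.4 uses a ratio of the type introduced by Gittins (1979), with a standard greedy analysis (Streeter and Golovin, 2008). Our contribution is the decomposition that makes these methods applicable when there are no independent arms.

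The shifted partitions come from Hochbaum and Maass (1985) and Baker (1994). The matrix inequality in Proposition 2 is the usual criterion for a contractive multiplier of a reproducing kernel Hilbert space (Paulsen and Raghupathi, 2016). Its proof is related to the exponential weights of Combes and Thomas (1973). Local search regions are already used heuristically in BO (Eriksson et al., 2019).

## 3 Budgeted Bayesian Optimization with Short-Range Priors

### 3.1 MDP Formulation

The domain $\mathbb X\subset\mathbb R^d$ consists of $n$ points at pairwise distance at least $1$. All distances are in the $\ell_\infty$ norm. Evaluating $x$ reveals its value $f(x)$ and cost $c(x)$ without noise. An evaluation *counts* if the cumulative cost, including its own, is at most $B$.

We subtract the best initial observation from $f$ and let $B$ be the budget left after the initial observations. The value functions of Astudillo et al. (2021) then read
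$$
V_B^\pi=\mathbb E\max\bigl(\{0\}\cup\{f(x):\text{the evaluation of }x\text{ counts}\}\bigr),\qquad V_B^*=\sup_\pi V_B^\pi .
$$
Allowing policies to randomize or stop early does not change $V_B^*$.

Given the initial observations, we suppose that
$$
f(x)=\mu(x)+v(x)Z(x,1),\qquad c(x)=c_0(x)\,e^{-\sigma Z(x,2)}. \tag{1}
$$
The functions $\mu$, $v>0$, and $c_0>0$ are arbitrary, and $Z$ is a centered Gaussian vector with covariance $K$. We call its indices *sites*, and write $|i-j|$ for the distance between the points of sites $i$ and $j$. Values and costs may be correlated with each other.

Known costs correspond to $\sigma=0$. In that case we drop the sites $(x,2)$ and take the costs and $B-\frac12$ to be integers, which loses no generality for rational data.

**Assumption 1.** *There are constants $\lambda,\kappa>0$ such that $K\succeq\lambda I$, and for all sites, $K_{ii}\le1$ and $|K_{ij}|\le\kappa e^{-|i-j|/\kappa}$.*

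**Proposition 1.** *(i) If $K$ satisfies Assumption 1, so does the conditional covariance of the remaining sites given any set of sites, with constants depending only on $d,\lambda,\kappa$.*

*(ii) Let $f$ and $\ln c$ have independent Matérn or squared exponential priors with arbitrary means. If the points of $\mathbb X$ and the initial design are at pairwise distance at least $1$, then Assumption 1 holds with constants depending only on $d$ and the kernels.*

We regard $d,\lambda,\kappa,\sigma$ and an accuracy $\varepsilon\in(0,\frac1{10})$ as fixed. For a parameter $\delta\in(0,1]$, put
$$
M=\max_x\bigl(\mu(x)^++v(x)\bigr),\qquad \Theta=\Theta_0+\lceil\ln(n/\delta)\rceil,
$$
where $\Theta_0$ is a sufficiently large integer depending only on the fixed parameters. Our multiplicative guarantees require $V_B^*\ge\delta M$. One may take $\delta M$ to be the best value of a single evaluation. In Section 4 and its proofs, asymptotic notation refers to $\Theta\to\infty$, uniformly over instances.

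### 3.2 Contrast with Existing Policies

The counterexamples of Astudillo et al. (2021) have $K=I$ and so satisfy Assumption 1. The next result shows that the losses can be nearly linear in $n$, and that a bounded ratio requires adaptivity.

**Theorem 1.** *For every $\varepsilon>0$ and fixed $N$, there are two families of instances satisfying Assumption 1, with $d=1$, known costs, $M=O(1)$, and $V_B^*=\Omega(1)$, such that:*

1. *On the first, EI, EI-PUC, $N$-step B-MS-EI using the true remaining budget, and every non-adaptive policy have value $O(n^{-1+\varepsilon})$.*
2. *On the second, all costs are at most $Bn^{-\varepsilon/3}$, and EI and EI-PUC have value $O(n^{-1+\varepsilon})$ with any fixed multiple of the budget.*

*Sketch of Proof.* Pair each expensive point with a cheap, nearly worthless, correlated probe. A good policy evaluates all the probes and then the best expensive point. One-step rules ignore the probes, and a single decoy diverts any bounded look-ahead. Appendix B has the details. ∎

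## 4 Local Multi-Step Policies

### 4.1 Simulating the Prior from One Cube

There are $O((1+r)^d)$ sites within distance $r$ of any site. Hence there is $\alpha\in(0,\frac1{2\kappa}]$, depending only on $d,\lambda,\kappa$, such that
$$
\max_i\sum_j|K_{ij}|\bigl(\cosh(\alpha|i-j|)-1\bigr)\le\lambda/2 .
$$
The norm of a symmetric matrix is at most its largest absolute row sum. Therefore
$$
\bigl[K_{ij}\cosh(t_i-t_j)\bigr]_{ij}\succeq\tfrac\lambda2 I\quad\text{whenever }|t_i-t_j|\le\alpha|i-j|\text{ for all }i,j. \tag{2}
$$

**Proposition 2.** *Suppose that Assumption 1 holds. For a cube $Q$, let $t_i$ be $\alpha$ times the distance from site $i$ to $\mathbb R^d\setminus Q$. Put $a_i=\tanh t_i$ and $A=\operatorname{diag}(a_i)$. Then $K-AKA\succeq0$. If $U\sim\mathcal N(0,K)$ and $H\sim\mathcal N(0,K-AKA)$ are independent, then*
$$
\tilde Z=AU+H\sim\mathcal N(0,K),\qquad \operatorname{Var}(\tilde Z_i-U_i)\le4e^{-2t_i}.
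$$

*Proof.* We have
$$
(K-AKA)_{ij}=K_{ij}(1-\tanh t_i\tanh t_j)=\frac{K_{ij}\cosh(t_i-t_j)}{\cosh t_i\,\cosh t_j}.
$$
This matrix is positive semidefinite by (2), and the law of $\tilde Z$ follows. Finally, $\operatorname{Var}(\tilde Z_i-U_i)=2(1-a_i)K_{ii}\le4e^{-2t_i}$. ∎

Think of $U$ as the real problem and $H$ as private randomness. A query to $\tilde Z$ inside $Q$ requires one real evaluation, at the same point. A query outside $Q$ requires none. The simulated problem has exactly the right law, and deep inside $Q$ it nearly equals the real one.

### 4.2 Decomposition into Local Plans

Set
$$
L=\Theta^{3/5},\qquad\gamma=\Theta^{-4d-2},\qquad w=\Bigl\lceil\tfrac{4d+4}{\alpha}\ln\Theta\Bigr\rceil,\qquad J=\begin{cases}\lceil4d/\varepsilon\rceil,&\sigma=0,\\ \Theta^3,&\sigma>0.\end{cases}
$$

**Cells.** Divide each coordinate axis into bands $[3wj,3w(j+1))$, $j\in\mathbb Z$. For a *shift* $k\in\{0,\dots,J-1\}$, mark the bands with $j\equiv k\pmod J$ and delete their middle thirds. The products of the remaining intervals are cubes at distance at least $w$ from each other. A *cell* is the set of domain points in one such cube, if nonempty. It has at most $m=(3wJ)^d\le\Theta^{4d}$ points.

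The *core* of a cell consists of its points with no coordinate in a marked band. The other points form its *rim*. Core points are at distance at least $w$ from the complement of the cube. Each point is in a core for all but at most $d$ shifts.

**Grid models.** Let $\Gamma=\gamma\mathbb Z\cap[-L,L]$, and let $\varphi_C$ be the density of $Z$ on the sites of a cell $C$. The *grid model* of $C$ draws a vector $\hat Z$ with coordinates in $\Gamma$, with probability $p_C(\hat Z)\propto\varphi_C(\hat Z)$. The grid value $\hat f(x)$ and grid cost $\hat c(x)$ are fixed rational-valued functions of $\hat Z(x,\cdot)$, lying between the numbers that (1) assigns to $\hat Z-\gamma$ and to $\hat Z$. All grid costs are at most
$$
\bar c=e^{\sigma(L+1)}\max_xc_0(x).
$$

A *plan* is an adaptive, possibly randomized rule that evaluates distinct points of $C$ in the grid model and then stops. To *execute* a plan, we give it the real observations of $Z$, rounded down to multiples of $\gamma$, and halt it if one falls outside $\Gamma$. Real values are then at least the grid values, and real costs at most the grid costs.

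**Labels.** Let $\theta=1-e^{-\sigma\gamma}$. Put $s_0=\frac12$ if $\sigma=0$ and $s_0=\theta B/4$ otherwise, and let
$$
\mathcal S=\{2^js_0:\ j\ge0,\ 2^js_0\le B\}.
$$
A *labeled plan* chooses a label in $\mathcal S$ before each evaluation, and its labels never decrease. The label is the delay that the evaluation can tolerate from other cells. An evaluation is *timely* if its label, plus the plan's grid cost up to and including it, is at most $B$. On stopping, the plan may *claim* one timely evaluation.

Let $Y_C$ be the positive part of the claimed grid value, or $0$ if there is no claim. Let $W_C$ be the total grid cost and $W_C(s)$ the part with labels at most $s$. Define
$$
h_C(s)=\mathbf 1\{\text{the plan claims}\}+\min\{W_C(s)/s,\,1\}.
$$

**Theorem 2.** *Under Assumption 1, for every budget $B$ there are a shift and a labeled plan for each of its cells such that, in the grid models,*

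- *(a)* $\sum_C\mathbb EY_C\ge(1-\varepsilon)V_B^*-e^{-2\Theta}M$;
- *(b)* $\sum_C\mathbb EW_C\le(1+\varepsilon)(B+\bar c)$;
- *(c)* $\sum_C\mathbb Eh_C(s)\le12$ *for every* $s\in\mathcal S$.

*Sketch of Proof.* Each cell runs a near-optimal policy on the simulated problem of Proposition 2, using the simulated spending outside the cell to set its labels. With known costs, it suffices to average over shifts.

With unknown costs, the simulated policy may seek out unusually cheap points on the rim, where real and simulated costs disagree. The plan therefore quits when it predicts a large discrepancy. A martingale argument shows that the cell containing the winning point quits for only $O(\Theta^2)$ of the $\Theta^3$ shifts. For most other shifts, savings outside the cell and in its core pay for the extra cost on the rim. Appendix C has the details. ∎

### 4.3 A Bounded Ratio within the Budget

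Take $\varepsilon=1/100$ and define the following policy.

1. For each shift, find labeled plans maximizing $\sum_C\mathbb EY_C$ subject to (c). Keep the best shift.
2. Activate each of its cells independently with probability $1/24$.
3. Execute the active plans, always making the pending evaluation with the smallest label.

**Theorem 3.** *If Assumption 1 holds and $V_B^*\ge\delta M$, this policy has value at least $V_B^*/50$ with budget $B$. It can be computed in time polynomial in the input length, multiplied by*
$$
\exp\bigl(O((\ln\Theta)^{d+1})\bigr)\quad\text{if }\sigma=0,\qquad\exp\bigl(O(\Theta^{3d+1})\bigr)\quad\text{if }\sigma>0.
$$

For $\ln(1/\delta)\le(\ln n)^{O(1)}$, these factors are $n^{o(1)}$ and quasi-polynomial, respectively. The proof is in Appendix D.

### 4.4 Local Expected Improvement per Unit of Cost

Our second policy, *local EI-PUC*, needs neither labels nor knowledge of the budget. It works in rounds. Each round begins by writing the current posterior on the unevaluated points in the form (1), with the current best value subtracted. By Proposition 1, the same $L,\gamma,w,J$ can be used throughout.

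Among all cells of all shifts, the policy finds a deterministic plan with at least one evaluation that maximizes
$$
\frac{\mathbb E\bigl[\max\{\hat f(x)^+:x\text{ is evaluated by the plan}\}\bigr]}{\mathbb E[W_C]}.
$$
It executes that plan and starts the next round.

**Theorem 4.** *Suppose that Assumption 1 holds, $V_B^*\ge\delta M$, and $\max_xc_0(x)\le Be^{-\Theta^{2/3}}$. Then local EI-PUC, run with accuracy parameter $\varepsilon/10$, satisfies*
$$
V^{\mathrm{local}}_{\beta B}\ge\bigl(1-e^{-\beta}-\varepsilon\bigr)V_B^*\qquad\text{for every }\beta>0.
$$
*There are at most $n$ rounds. Each plan is computed from the current posterior within the time bound of Theorem 3.*

For $\delta=n^{-O(1)}$, the cost condition asks the budget to exceed each median cost by a factor $n^{o(1)}$. The second family in Theorem 1 meets this condition, so ordinary EI-PUC has no such guarantee. The proof is in Appendix E.

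## 5 Conclusion

On separated domains of fixed dimension, with well-conditioned and exponentially decaying Gaussian covariances, look-ahead within small cubes suffices for a bounded approximation ratio. This remains true when costs must be learned. When single evaluations are cheap, applying the value-to-cost principle to local plans recovers the classical greedy guarantee.

The running times hide large constants that depend on the dimension and on the grid spacing relative to the length scales. We make no claim about practical speed. It remains open whether polynomial time is possible with unknown costs, and whether the results extend to continuous domains.

## A Proof of Proposition 1

(i) Index the observed sites by $0$ and the others by $1$. The conditional covariance is $K'=K_{11}-K_{10}K_{00}^{-1}K_{01}$. Its diagonal is at most $1$. Its inverse is a principal submatrix of $K^{-1}$, so $K'\succeq\lambda I$.

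Fix an observed site $j$ and let $T=\operatorname{diag}(e^{\alpha|i-j|})$. By (2), the symmetric part of $TK_{00}T^{-1}$ is at least $\frac\lambda2I$. Its inverse therefore has norm at most $2/\lambda$, which gives
$$
|(K_{00}^{-1})_{ij}|\le\tfrac2\lambda e^{-\alpha|i-j|}.
$$
All three factors of $K_{10}K_{00}^{-1}K_{01}$ thus have entries $O(e^{-\alpha|i-j|})$. In each term of their product, use half of the exponent with the triangle inequality, and the other half to sum over the intermediate sites. This gives $|K'_{ij}|=O(e^{-\alpha|i-j|/2})$.

(ii) These kernels decay at least exponentially and have positive continuous Fourier transforms. On $1$-separated sets, the smallest eigenvalue of their kernel matrices is bounded below by a positive constant depending only on the kernel and $d$ (Wendland, 2005, Chapter 12). Normalize the prior variances to $1$ and apply (i). ∎

## B Proof of Theorem 1

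We may assume $\varepsilon<1$. Let $\rho^2=1-\varepsilon/3$. Place $q$ independent pairs at consecutive integers, each consisting of a target and a probe with correlation $\rho$. Assumption 1 holds with $\lambda=1-\rho$ and $\kappa=2$. With $G$ standard normal, put
$$
a=\rho\sqrt{2\ln q},\qquad e_0=\mathbb E(G-a)^+\le q^{-\rho^2}.
$$
Targets have $\mu=-a$, $v=1$, and cost $q+1$. Probes have $\mu=0$, $v=e_0/((q+1)(a+2))$, and cost $1$.

With budget $2q+1$, a policy can evaluate all probes and then the target of the best one. The maximum of $q$ standard normals minus $\sqrt{2\ln q}$ tends to $0$ in probability. The chosen target's value therefore converges in law to $\mathcal N(0,1-\rho^2)$, and $V^*_{2q+1}=\Omega(1)$.

**Part 1.** Take budget $2q+1$ and add an independent centered decoy with cost $2q+1$ and expected improvement $4Ne_0$. Both EI and EI-PUC choose the decoy first.

Any other first evaluation makes the decoy unaffordable. A continuation with $N$ evaluations in total touches at most $N$ pairs. Each pair is independent of the past when first touched, and the expected sum of its positive parts is at most $2e_0$. Such a continuation is worth at most $2Ne_0$, so B-MS-EI also chooses the decoy.

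A non-adaptive policy completes either the decoy alone, or at most one target and some probes. All these policies have value at most $4Ne_0=O(n^{-1+\varepsilon})$.

**Part 2.** Omit the decoy and take $B=\lceil n^{\varepsilon/3}\rceil(2q+1)$. Until the first improvement, every probe has EI at most $v(a+1)<e_0/(q+1)$. Both policies therefore evaluate only targets until then, and can afford $O(n^{\varepsilon/3})$ of them. They improve with probability $O(n^{-1+2\varepsilon/3})$. Since $\mathbb E(\max_x f(x)-3\sqrt{\ln q})^+=O(q^{-3})$, their value is $O(n^{-1+2\varepsilon/3}\sqrt{\ln n})$. ∎

## C Proof of Theorem 2

Call an event *negligible* if its probability is $O(e^{-6\Theta})$. Since $L^2=\Theta^{6/5}$, a union of $e^{O(\Theta)}$ events of probability $O(e^{-(L-1)^2/2})$ is negligible.

We have $n\le e^\Theta$ and $\max_x f(x)^+\le M\max\{1,\|Z\|_\infty\}$. For negligible $\mathcal B$, the Cauchy–Schwarz inequality gives
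$$
\mathbb E\bigl[\max_xf(x)^+;\mathcal B\bigr]\le M\sqrt{3n\,\mathbb P(\mathcal B)}\le e^{-2\Theta}M=o(\delta M). \tag{3}
$$

**Lemma 1.** *(i) If $C$ has $\ell$ sites, $z\in\Gamma^\ell$, and $\|z'-z\|_\infty\le4\gamma$, then $\gamma^\ell\varphi_C(z')=(1+o(1))\,p_C(z)$.*

*(ii) For distinct cells $C,C'$ of one shift, their joint density is $(1+o(1))\,\varphi_C\varphi_{C'}$ on vectors with coordinates in $[-2L,2L]$.*

*Proof.* (i) The log-densities at $z$ and $z'$ differ by at most
$$
\frac{\|z-z'\|_2\,\|z+z'\|_2}{2\lambda}=O(m\gamma L)=o(1).
$$
The boxes $z+[0,\gamma)^\ell$ have total Gaussian probability $1-o(1)$. Hence $\sum_z\gamma^\ell\varphi_C(z)=1+o(1)$, which identifies the normalizing constant.

(ii) The cross-covariance has norm $O(me^{-w/\kappa})$. With or without it, the joint covariance is at least $\lambda I$. Removing it changes the log-determinant by $O(m^2e^{-w/\kappa})$ and the quadratic form by $O(m^2L^2e^{-w/\kappa})$. Both are $o(1)$, because $e^{-w/\kappa}\le\Theta^{-8d-8}$. ∎

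**Step 1: An ideal experiment.** Fix a deterministic policy $\pi$ with $V_B^\pi\ge(1-\varepsilon/2)V_B^*$ that never repeats a point. Run it on $\tilde Z\sim\mathcal N(0,K)$. Write $x_t$ for its points, $z_t$ for their costs, $S_t=z_1+\dots+z_t$, and $\mathcal F_t$ for its history. Let $Y$ be its reward. When $Y>0$, let $x^*=x_{t^*}$ be the first point attaining that reward.

For every cell $C$ of every shift, let $A_C$ be the matrix of Proposition 2 for its cube. Construct
$$
U^C=KA_CK^{-1}\tilde Z+R^C,
$$
where the centered Gaussian vectors $R^C$ are independent of each other and of $\tilde Z$. Choose their covariances so that $(U^C,\tilde Z)$ has the joint law in that proposition.

Set $\hat Z^C=\gamma\lfloor U^C/\gamma\rfloor+4\gamma$ on the sites of $C$, and extend the definition of grid values and costs to all of $\gamma\mathbb Z$. Since $\hat Z^C-\gamma>U^C+2\gamma$,
$$
\hat f(x)\ge\mu(x)+v(x)\bigl(U^C(x,1)+2\gamma\bigr),\qquad\hat c(x)\le c_0(x)e^{-\sigma(U^C(x,2)+2\gamma)}. \tag{4}
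$$
When $\sigma=0$, we simply have $\hat c=c_0$. When $\sigma>0$, put $D^C(x)=\tilde Z(x,2)-U^C(x,2)$. Step 3 fixes a threshold $\Delta=O(\sqrt{\ln\Theta})$. We write $\Lambda=e^{\sigma\Delta}=\Theta^{o(1)}$.

The procedure for $C$ follows the steps $t$ of $\pi$ with $S_{t-1}\le B$. At each such step with $x_t\in C$, it acts as follows.

- If $\sigma>0$, $x_t$ is on the rim, and $\mathbb E[D^C(x_t)\mid\mathcal F_{t-1}]>\Delta$, it *quits* without evaluating or claiming.
- Otherwise it evaluates $x_t$. Its label is the largest element of $\mathcal S$ not exceeding $\max\{s_0,O_t/2\}$, where $O_t$ is the amount $\pi$ has spent outside $C$ before step $t$.

If it never quits, it finally claims $x^*$, provided that $Y>0$, $x^*\in C$, and that evaluation was timely.

Let $\mathcal A$ be the event that, for every cell, $|U^C_i|\le L-1$ at all its sites and $|\tilde Z_i-U_i^C|\le\gamma$ at its core sites. By Proposition 2, the latter differences have standard deviation at most $2e^{-\alpha w}\le\gamma/\Theta$. Thus $\mathcal A^c$ is negligible. By (4), on $\mathcal A$ every core point satisfies
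$$
\hat f(x)\ge\text{its simulated value},\qquad\hat c(x)\le(1-\theta)\cdot\text{its simulated cost}. \tag{5}
$$

**Step 2: The procedure is a plan.** In the grid model, draw $H\sim\mathcal N(0,K-A_CKA_C)$ privately. On observing $\hat Z_i$, draw $U_i$ uniformly from $[\hat Z_i-4\gamma,\hat Z_i-3\gamma)$ and report $a_iU_i+H_i$ to $\pi$. Outside $C$, report $H_i$. The quitting rule and labels are fixed functions of the simulated past, so this defines a labeled plan.

The only difference from the ideal experiment is the law of $U$ on the sites of $C$. By Lemma 1(i), its density is $(1+o(1))\varphi_C$ on its support, and that support includes all vectors with coordinates bounded by $L-1$ in absolute value. Every nonnegative function $\Psi$ of the run therefore satisfies
$$
(1-o(1))\,\mathbb E_{\rm ideal}[\Psi;\mathcal A]\le\mathbb E_{\rm grid}\Psi\le(1+o(1))\,\mathbb E_{\rm ideal}\Psi. \tag{6}
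$$
The remaining steps work in the ideal experiment. Given $\mathcal F_{t-1}$, the vectors $\tilde Z$ and $U^C$ remain jointly Gaussian, with coordinate variances at most $1$.

**Step 3: Few shifts have a large cost discrepancy.** This step is needed only for $\sigma>0$. Fix $x$, and consider the cells, at most one per shift, whose core contains $x$. Let $N^*(x)$ count those having a rim point $y$ with $D^C(y)>\Delta$. Let $N(x)$ count those whose procedure quits.

Choose $r$ of these cells, $C_1,\dots,C_r$, and a rim point $y_j$ of each. Let $e_j$ be the unit vector of site $(y_j,2)$, and put $b=\sum_je_j$ and $g=\sum_jA_{C_j}Ke_j$. Then
$$
\sum_jD^{C_j}(y_j)=b^\top\tilde Z-g^\top K^{-1}\tilde Z-\sum_jR^{C_j}(y_j,2).
$$
A point is on a rim for at most $d$ shifts, so $\|b\|_2^2\le dr$. The matrix $|K|$ of absolute entries has bounded norm, and $|g|\le|K|b$ entrywise, so $\|g\|_2^2=O(r)$. The residuals are independent with variances at most $1$. Since $K\succeq\lambda I$, the displayed sum has variance at most $\kappa_1r$ for a constant $\kappa_1$.

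Set $\Delta^2=2\kappa_1\ln(eJm)$. A union bound over the choices of cells and points gives
$$
\mathbb P(N^*(x)\ge r)\le(Jm)^re^{-r\Delta^2/(2\kappa_1)}=e^{-r}.
$$
Consequently $\|N^*(x)\|_p\le p$ for every integer $p\ge1$.

We use the dual form of Doob's inequality (Burkholder et al., 1972). For nonnegative random variables $X_t$, not necessarily adapted, it states that
$$
\Bigl\|\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]\Bigr\|_p\le p\,\Bigl\|\sum_tX_t\Bigr\|_p .
$$
Let $X_t$ count the cells under consideration that quit at step $t$ and have $D^C(x_t)>\Delta$. Then $\sum_tX_t\le N^*(x)$. A Gaussian variable with mean above $\Delta$ exceeds $\Delta$ with probability at least $\frac12$, so the sum of conditional expectations is at least $N(x)/2$. Thus $\|N(x)\|_p\le2p^2$.

Take $p=7\Theta$, apply Markov's inequality, and sum over $x$. Outside a negligible event,
$$
N(x)+N^*(x)\le3ep^2=o(J)\qquad\text{for all }x. \tag{7}
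$$

**Step 4: Costs.** For $T,b>0$, let $\Psi_k(T,b)$ be the sum of $\min\{\hat c(x_t),b\}$ over all evaluations made by cells of shift $k$ at steps with $S_{t-1}\le T$. On every run,
$$
\sum_{t:\,S_{t-1}\le T}\min\{z_t,b\}\le T+b. \tag{8}
$$
Call a shift *admissible* if $\mathbb E\Psi_k(T,b)\le(1+2/\Theta)(T+b)$ for the pair $(B,\bar c)$ and for all pairs $(8s,s)$ with $s\in\mathcal S$. When $\sigma=0$, every shift is admissible by (8).

Suppose that $\sigma>0$. By (5) and (8), core evaluations contribute at most $T+b+nb\,\mathbb P(\mathcal A^c)$ in expectation. At a rim evaluation, let $\nu$ be the conditional median of $z_t$. Since the procedure did not quit, (4) gives $\mathbb E[\hat c(x_t)\mid\mathcal F_{t-1}]\le\Lambda e^{\sigma^2/2}\nu$. Hence
$$
\mathbb E\bigl[\min\{\hat c(x_t),b\}\mid\mathcal F_{t-1}\bigr]\le\Lambda e^{\sigma^2/2}\min\{\nu,b\}\le2\Lambda e^{\sigma^2/2}\,\mathbb E\bigl[\min\{z_t,b\}\mid\mathcal F_{t-1}\bigr].
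$$
Each $x_t$ is on a rim for at most $d$ shifts. By (8), the expected rim contributions, summed over shifts, are at most $2d\Lambda e^{\sigma^2/2}(T+b)$. They exceed $(T+b)/\Theta$ for at most $\Theta^{1+o(1)}$ shifts. As $|\mathcal S|=O(\ln\Theta)$, all but $o(J)$ shifts are admissible.

Fix an admissible shift. Property (b) follows from (6), since costs in the grid model never exceed $\bar c$.

For (c), observe that a label at most $s$ implies $O_t<4s$. Suppose that a cell uses such a label at a step with $S_{t-1}>8s$, and let $\tau$ be the first step with $S_\tau>8s$. That cell accounts for more than half of $S_\tau$, so there is at most one such cell. Also, at most one cell claims. Therefore
$$
\sum_Ch_C(s)\le2+\Psi_k(8s,s)/s .
$$
The right side has expectation at most $11+o(1)$, and (6) gives (c).

**Step 5: Rewards.** Fix a run on which $Y>0$ and $\mathcal A$ holds, together with (7) if $\sigma>0$. Discard the at most $d$ shifts for which $x^*$ is not in a core. For a remaining shift, let $C$ be the cell of $x^*$ and put $O=O_{t^*}$.

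If $\sigma=0$, the cell's cost through $x^*$ is at most $B-\frac12-O$, and its label is at most $\frac12+O$. The evaluation is timely, so (5) gives $Y_C\ge Y$.

If $\sigma>0$, discard the $o(J)$ shifts counted in (7). For the others, the procedure does not quit, and its rim costs are at most $\Lambda$ times the simulated costs. Let $\omega(E)$ be the amount $\pi$ spends in a set $E$ through step $t^*$. We show that all but $o(J)$ of these shifts satisfy
$$
\Lambda\,\omega(\text{rim of }C)\le(O+\theta B)/4. \tag{9}
$$

Fix one of the $2d$ coordinate directions. Let $T_r$ be $\theta B$ plus the spending at points more than $r$ bands beyond the band of $x^*$ in that direction. The sequence $T_r$ is nonincreasing and lies in $[\theta B,2B]$. If the marked band bounding $C$ in that direction is $r$ bands away, then it has mass $T_{r-1}-T_r$, and $T_r\le O+\theta B$. Different shifts give different values of $r$.

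The rim lies in the union of the $2d$ bounding bands. Failure of (9) therefore forces $T_{r-1}>(1+\frac1{8d\Lambda})T_r$ in some direction. This happens for at most $O(\Lambda\ln(2/\theta))=o(J)$ shifts, as required.

Under (9), the cell's grid cost through $x^*$ plus its label is at most
$$
(1-\theta)(B-O)+\frac{O+\theta B}4+\Bigl(\frac{\theta B}4+\frac O2\Bigr)=B-\frac{\theta B}2-\Bigl(\frac14-\theta\Bigr)O\le B.
$$
So the evaluation is timely, and again $Y_C\ge Y$.

In both cases, outside a negligible event, at least $(1-\varepsilon/4)J$ admissible shifts have $\sum_CY_C\ge Y$. Take expectations and choose the best admissible shift. By (3) and (6), its plans satisfy
$$
\sum_C\mathbb E_{\rm grid}Y_C\ge(1-o(1))(1-\varepsilon/4)(1-\varepsilon/2)V_B^*-e^{-2\Theta}M,
$$
which gives (a). ∎

## D Proof of Theorem 3

**Computation.** Labeled plans for a cell are the policies of a finite acyclic MDP. Its state records the last label and, for each evaluated point, its grid outcome and whether the evaluation was timely. There are $|\mathcal S|\,\Theta^{O(m)}$ states.

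The evaluations with labels at most $s$ form an initial segment of the run. Thus $\min\{W_C(s)/s,1\}$ is a sum of increments determined by the transitions. Both $\mathbb EY_C$ and $\mathbb Eh_C(s)$ are therefore linear in the state–action visit probabilities.

Every plan induces visit probabilities satisfying the flow equations, and every solution of those equations defines a plan. The first step of the policy is thus one linear program per shift. We may replace $p_C$ by rational probabilities with relative error $o(1)$, since Lemma 1 remains valid. Substituting $m=(3wJ)^d$ gives the stated running times.

**Value.** Let $P$ be the best program value. Theorem 2 gives $P\ge(0.99-o(1))V_B^*$.

For the analysis, run every plan to completion on the rounded real observations, with independent private randomness. Let $s_C$ be the label of its claimed evaluation, or $s_0$ if there is none. Let $\xi_C$ indicate that $C$ is activated. Let $\mathcal E_C$ be the event that all rounded coordinates of $C$ lie in $\Gamma$, and put $\mathcal E=\bigcap_C\mathcal E_C$. The complement of $\mathcal E$ is negligible.

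On $\mathcal E$, the policy's reward is at least
$$
\sum_C\xi_CY_C\Bigl(1-\sum_{C'\ne C}\xi_{C'}h_{C'}(s_C)\Bigr). \tag{10}
$$
To see this, suppose that the term for $C$ is positive. Then no other active cell claims, so it is the only positive term. Moreover, $\sum_{C'\ne C}\xi_{C'}W_{C'}(s_C)<s_C$. Every evaluation scheduled before the claimed one has label at most $s_C$, so the other cells delay it by less than $s_C$. Since it is timely, it counts, and its real value is at least $Y_C$.

By Lemma 1, on $\mathcal E_C$ the rounded observations have probabilities $(1+o(1))p_C$. On $\mathcal E_C\cap\mathcal E_{C'}$, they have joint probabilities $(1+o(1))p_Cp_{C'}$. Since $Y_C\le ML$,
$$
\sum_C\mathbb E[Y_C;\mathcal E]\ge(1-o(1))P-nML\,\mathbb P(\mathcal E^c).
$$
Applying (c) at each possible value of $s_C$ gives
$$
\sum_C\sum_{C'\ne C}\mathbb E\bigl[Y_Ch_{C'}(s_C);\mathcal E\bigr]\le(1+o(1))\,12P .
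$$
The expectation of (10) on $\mathcal E$ is therefore at least
$$
\Bigl(\frac1{24}-\frac{12}{24^2}-o(1)\Bigr)P-o(\delta M)\ge\Bigl(\frac{0.99}{48}-o(1)\Bigr)V_B^*\ge\frac{V_B^*}{50}.\qquad∎
$$

## E Proof of Theorem 4

Selecting a plan is a linear-fractional program over the visit probabilities of Appendix D, with labels omitted and stopping forbidden at the initial state. It reduces to a linear program and has a deterministic optimal plan. Every round evaluates a new point. This proves the computational claims.

Put $\varepsilon'=\varepsilon/10$. The guarantee is trivial for $\beta<\varepsilon$. We first treat $\varepsilon\le\beta\le\ln(1/\varepsilon')$. Fix a deterministic policy $\pi$, and let $Y$ be the reward it would obtain with budget $B$ on the same realization of $Z$.

**One round.** Let $\mathcal D_r$ be the data at the start of round $r\ge0$, and let $u_r$ be the improvement obtained so far, ignoring the budget. Let $\tau_r$ be the expected grid cost of the selected plan, and put $g_r=\mathbb E[u_{r+1}-u_r\mid\mathcal D_r]$. By Lemma 1(i), $g_r$ is at least $1-o(1)$ times the plan's expected grid reward. Once the domain is exhausted, append idle rounds with $g_r=0$ and $\tau_r=B/\Theta^2$.

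Call a round *regular* if $\|\mathbb E[Z\mid\mathcal D_r]\|_\infty\le L$. Let $\mathcal R$ be the event that all rounds are regular. Doob's inequality, applied to $\exp(\pm L\,\mathbb E[Z_i\mid\mathcal D_r])$, gives $\mathbb P(\mathcal R^c)\le4ne^{-L^2/2}$, which is negligible.

In a regular round, the current instance has scale at most $(1+L)M$. The total grid cost of any plan is at most
$$
mB\,e^{-\Theta^{2/3}+\sigma(2L+1)}\le B/\Theta^2. \tag{11}
$$

With a fresh budget $B$, one could replay $\pi$ from $\mathcal D_r$, looking up known points for free. The optimal value of the current instance with budget $B$ is thus at least $\mathbb E[Y-u_r\mid\mathcal D_r]$. Apply Theorem 2 to that instance. Some cell has a reward-to-cost ratio at least the quotient of the sums in (a) and (b). Hence, with $\eta=(1-3\varepsilon')/B$ and a deterministic $\zeta=o(\delta M)$,
$$
g_r/\tau_r\ge\eta\,\mathbb E\bigl[Y\mathbf 1_{\mathcal R}-u_r-\zeta\mid\mathcal D_r\bigr]. \tag{12}
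$$
This also holds in irregular and idle rounds, where the right side is nonpositive.

**Summing over rounds.** For $t\ge0$, let $r(t)$ be the round with
$$
\tau_0+\dots+\tau_{r(t)-1}\le t<\tau_0+\dots+\tau_{r(t)} .
$$
It is a stopping time, because $\tau_r$ is determined by $\mathcal D_r$. Define
$$
\phi(t)=\mathbb E\int_0^t\frac{g_{r(t')}}{\tau_{r(t')}}\,dt' .
$$
Summing conditional expected increments gives $\mathbb Eu_{r(t)}\le\phi(t)\le\mathbb Eu_{r(t)+1}$. By (12) and (3), for almost every $t$,
$$
\phi'(t)\ge\eta\bigl(V_B^\pi-o(\delta M)-\phi(t)\bigr).
$$
Therefore
$$
\mathbb Eu_{r(t)+1}\ge(1-e^{-\eta t})V_B^\pi-o(\delta M). \tag{13}
$$

**The hard budget.** Take $t=(1-\varepsilon')\beta B$. Let $X_r$ be the grid cost of round $r$ if $r\le r(t)$, the round is regular, and all rounded coordinates of its cell lie in $\Gamma$. Otherwise, and in idle rounds, let $X_r=0$. Outside a negligible event, the real cost of rounds $0,\dots,r(t)$ is at most $\sum_rX_r$.

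By (11) and Lemma 1(i),
$$
0\le X_r\le B/\Theta^2,\qquad\sum_r\mathbb E[X_r\mid\mathcal D_r]\le(1+o(1))(t+B/\Theta^2)\le(1-\varepsilon'/2)\beta B .
$$
The Chernoff bound for adapted sums gives $\mathbb P(\sum_rX_r>\beta B)=e^{-\Omega(\Theta^2)}$. All these rounds thus finish within budget $\beta B$, except on a negligible event.

Combine (3) and (13), and take the supremum over $\pi$. This gives
$$
V_{\beta B}^{\rm local}\ge\bigl(1-e^{-(1-4\varepsilon')\beta}-o(1)\bigr)V_B^*\ge\bigl(1-e^{-\beta}-5\varepsilon'\bigr)V_B^* .
$$
For $\beta>\ln(1/\varepsilon')$, the policy's value is nondecreasing in its budget, so it is at least $(1-6\varepsilon')V_B^*$. Both bounds imply the theorem. ∎
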